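# Approximate Weak Stationarity: Deterministic Query Complexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge2$ be fixed and let $\varphi$ be a 1-Lipschitz function on $\mathbb R^d$ with $\varphi(0)-\inf\varphi\le1$. We determine how many queries a deterministic algorithm needs to find a point whose strict $\delta$-subdifferential has an element of norm at most $\varepsilon$. For small $\varepsilon$, $\delta\le1$ and $L=\log(1/(\varepsilon\delta))$, the answer is $\varepsilon^{1-d}L^{(d+1)/2}$, up to a factor polynomial in $\log(L/\varepsilon)$. In particular, no deterministic method converges linearly on this class, even in the plane.

**Keywords:** nonsmooth analysis, weak stationarity, strict subdifferential, slope, Ekeland variational principle, query complexity

## 1 Introduction

Kruger [11] showed that a lower semicontinuous function on an Asplund space is *weakly inf-stationary* at a point exactly when all its *strict $\delta$-subdifferentials* there have elements of arbitrarily small norm. This criterion involves two tolerances: a bound $\varepsilon$ on a Fréchet subgradient, and the distance $\delta$ to the point where the subgradient is taken. Its proof, based on the Ekeland principle [6] and the fuzzy sum rule [7], gives no way of finding that point.

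We ask how far the criterion can be made constructive. For the functions described in the abstract, a deterministic algorithm can meet both tolerances after
$$O\big(\varepsilon^{1-d}L^{(d+1)/2}\big),\qquad L=\log\frac1{\varepsilon\delta},$$
evaluations of $\varphi$. Our main result is that, for small $\varepsilon$, this cannot be improved by more than a factor of order $\log^{d+4}(L/\varepsilon)$. This holds even if every query reveals the whole germ of $\varphi$.

Closeness to a point with a small subgradient is a standard goal in weakly convex optimization [3]. For general Lipschitz functions the closest earlier result is due to Kornowski and Shamir [10]. They proved that, for constant tolerances, the cost is exponential in $d$, even for randomized algorithms and Clarke subgradients. For the weaker Goldstein condition, which allows convex combinations of nearby gradients, see [5, 9, 14]. In fixed dimension, smooth functions have been studied in [2, 8, 15, 16]. We know of no earlier lower bound for our problem that grows faster than $\log(1/\delta)$ when $d$ and $\varepsilon$ are fixed.

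Several ideas below come from elsewhere. Enclosing a stationary point by sampled walls is the method of [2, 8], and accumulating small penalties goes back to [1, 6]. Adversaries that prolong a descent path as queries arrive appear in [12, 15], and a narrow hidden descent channel appears in [10]. Raising a squared norm by transversal perturbations at rapidly decreasing scales is Nash's device [13].

The two bounds meet at the exponent $(d+1)/2$ because they reflect the same trade-off. Apart from logarithms, spending $\kappa^{1-d}$ queries at one scale limits the growth of the *squared* slope to $\kappa^2$. There are about $L$ scales, so one needs $\kappa\approx\varepsilon/\sqrt L$.

The result is stated in Section 2, and the algorithm is given in Section 3. Section 4 constructs an adversary for one range of scales. Section 5 combines copies of it.

The norm is Euclidean, and $B_\rho(x)$ is the closed ball with centre $x$ and radius $\rho$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

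## 2 Strict subdifferentials, slopes, queries

Let $\mathcal F_d$ be the class of 1-Lipschitz functions $\varphi:\mathbb R^d\to\mathbb R$ with $\varphi(0)-\inf\varphi\le1$. The *Fréchet subdifferential* $\partial\varphi(x)$ consists of the vectors $x^*$ with
$$\varphi(u)\ge\varphi(x)+\langle x^*,u-x\rangle+o(\|u-x\|).$$
For a 1-Lipschitz function, the *strict $\delta$-subdifferential* of [11] is
$$\hat\partial_\delta\varphi(x^\circ)=\bigcup\{\partial\varphi(x):x\in B_\delta(x^\circ)\}.$$
We also use the *slope* [4]
$$|\nabla\varphi|(x)=\limsup_{u\to x}\frac{\max(\varphi(x)-\varphi(u),0)}{\|u-x\|}.$$

**Proposition 1.** *Let $\varphi$ be Lipschitz on $\mathbb R^d$.*

*(a) If $x^*\in\partial\varphi(x)$, then $\|x^*\|\ge|\nabla\varphi|(x)$.*

*(b) If $x$ is a local minimizer of $\varphi+\psi$ and $\psi$ has Lipschitz constant less than $\varepsilon$, then $\varphi$ has subgradients of norm less than $\varepsilon$ at points arbitrarily close to $x$.*

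*(c) If $|\nabla\varphi|\ge\sigma>0$ on $B_\lambda(z)$, then $\varphi(z+\lambda e)\le\varphi(z)-\sigma\lambda$ for some unit vector $e$.*

*Proof.* Part (a) follows from the definitions, and (b) from the fuzzy sum rule [7]. For (c), let $0<\sigma'<\sigma$. A minimizer of $\varphi+\sigma'\|\cdot-z\|$ on $B_\lambda(z)$ cannot be an interior point. Now let $\sigma'\to\sigma$. □

**Definition 1.** A point $x^\circ$ is *$(\varepsilon,\delta)$-stationary* if $\hat\partial_\delta\varphi(x^\circ)$ has an element of norm at most $\varepsilon$.

By [11, Proposition 16], a point is weakly inf-stationary exactly when it is $(\varepsilon,\delta)$-stationary for all positive $\varepsilon$ and $\delta$.

A *deterministic algorithm* chooses each query point, and finally its output, as a function of the answers received so far. A *value query* at $x$ returns $\varphi(x)$. A *local query* returns the germ of $\varphi$ at $x$, and so determines every derivative and every pointwise subdifferential there.

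**Definition 2.** $Q_d^{\rm val}(\varepsilon,\delta)$ is the least $n$ such that some deterministic algorithm finds an $(\varepsilon,\delta)$-stationary point of every $\varphi\in\mathcal F_d$ with at most $n$ value queries. The number $Q_d^{\rm loc}(\varepsilon,\delta)$ is defined in the same way with local queries.

Clearly $Q_d^{\rm loc}\le Q_d^{\rm val}$.

**Theorem 1.** *For each $d\ge2$ there is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1$, with $L=\log(1/(\varepsilon\delta))$:*

*(a)* $\ Q_d^{\rm val}(\varepsilon,\delta)\le C\,\varepsilon^{1-d}L^{(d+1)/2}$;

*(b)* $\ Q_d^{\rm loc}(\varepsilon,\delta)\ge c\,\varepsilon^{1-d}L^{(d+1)/2}\big/\log^{d+4}(L/\varepsilon)$.

**Corollary 1.1.** *Fix $d\ge2$ and $0<\varepsilon\le\varepsilon_0$. Let $\delta(n)$ be the infimum of the tolerances $\delta$ that a deterministic algorithm can guarantee on $\mathcal F_d$ with $n$ queries of either kind. Then*
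$$\delta(n)=\exp\big(-n^{2/(d+1)+o(1)}\big)\qquad(n\to\infty).$$

*Remark 1.* The proofs also apply to the primal problem of coming within $\delta$ of a point of slope at most $\varepsilon$. We do not claim (b) for randomized algorithms, or with Clarke subgradients in place of Fréchet subgradients.

## 3 The upper bound

The penalty in the Ekeland principle is a multiple of the distance to a point. Moving that point towards the current iterate strengthens the penalty in all transversal directions, without changing its Lipschitz constant.

**Proposition 2.** *Let $p\ne x$, let $p'\in[p,x]$ with $\|p'-p\|=\tau$, and let $\ell$ be the line through $p$ and $x$. Then, for $y\ne p$,*
$$\|y-p'\|+\tau-\|y-p\|\ \ge\ \frac{\tau\operatorname{dist}(y,\ell)^2}{2\|y-p\|^2}.\tag{1}$$
*The left-hand side vanishes at $y=x$.*

*Proof.* Let $\alpha$ be the angle between $y-p$ and $x-p$. Then $\|y-p'\|\ge\|y-p\|-\tau\cos\alpha$, and $1-\cos\alpha\ge\frac12\sin^2\alpha$. The last assertion is clear. □

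*Proof of Theorem 1 (a).* Put
$$s=\varepsilon/5,\quad K=\lceil\log_2(40/(\varepsilon\delta))\rceil,\quad A=12\sqrt d,\quad \mu=1/(6\sqrt d).$$
The algorithm runs for $K$ rounds. It keeps a point $x$, a point $p$, a compact convex set $S\ni x$ of diameter at most $D$, and a function
$$F(y)=\varphi(y)+s\|y-p\|+2s\|y\|+\frac sK\sum_k\|y-x_k\|+\text{const}.$$
The sum has one term for each completed round. Thus $F-\varphi$ is known and $4s$-Lipschitz, and $F$ is 2-Lipschitz. The invariant is
$$F>F(x)\quad\text{on the boundary of }S.\tag{2}$$
Each round begins with $\|x-p\|=AD$. Initially $x=0$, $S=B_{2/s}(0)$, $D=4/s$, and $p$ is any point of norm $AD$. Then (2) holds because $\varphi(0)-\inf\varphi\le1$.

To *advance $p$ by $\tau$* means to replace $p$ by $p'$ and add $s$ times the left-hand side of (1) to $F$. This preserves (2). So does replacing $x$ by a point of $S$ with a smaller value of $F$.

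At the start of a round, choose orthonormal coordinates in which all components of $x-p$ are equal and positive. Let $W$ be the intersection of $S$ with the union of the hyperplanes $\{y_i=m\mu D\}$, $m\in\mathbb Z$. At most $C$ of them meet $S$. Let $J$ be the least integer with $4^J>K/\mu$, and put $h_j=4^{-j}sD$. For $j=0,\dots,J$ in turn we achieve
$$F\ge F(x)-h_j\quad\text{on }W.\tag{3}$$

For $j=0$, query an $h_0/2$-net of $W$, and move $x$ to the best point of the net if this lowers $F$. The cost is at most $Cs^{1-d}$.

For $j\ge1$, first advance $p$ by $\tau_j=2^{j-J}D$. During these stages $x-p$ stays within $3D$ of its initial value. Hence $\|y-p\|\le2AD$ on $S$, and every component of the unit vector along $x-p$ is at least $1/(2\sqrt d)$. By (1) and the preceding case of (3), we now have $F\ge F(x)$ at all points of $W$ outside the tube around $\ell$ of radius
$$w_j=\Big(\frac{8A^2D^2h_{j-1}}{s\tau_j}\Big)^{1/2}=C\,2^{(J-3j)/2}D.$$
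This tube meets each hyperplane in a set of diameter at most $Cw_j$. Query an $h_j/2$-net of the part of $W$ in the tube, and update $x$ as before. This gives (3) at a cost of at most $C(2^{(J+j)/2}/s)^{d-1}$. The costs form a geometric progression, so their sum is at most
$$C(2^J/s)^{d-1}\le C(\sqrt K/\varepsilon)^{d-1}.$$

To finish the round, add $(s/K)\|\cdot-x\|$ to $F$. Intersect $S$ with the cube formed by a grid cell containing $x$ and all its neighbours. This cube has diameter $D/2$. Every new boundary point lies in $W$ at distance at least $\mu D$ from $x$. Since $h_J<(s/K)\mu D$, condition (2) still holds. Finally halve $D$, and advance $p$ until $\|x-p\|=AD$.

After $K$ rounds $D\le\delta/2$. By (2), $F$ has a local minimizer in $S$, so $x$ is $(\varepsilon,\delta)$-stationary by Proposition 1 (b). The total cost is at most $CK(\sqrt K/\varepsilon)^{d-1}$. □

*Remark 2.* Sampling all of $W$ at the final accuracy would give only $O(\varepsilon^{1-d}L^d)$. For $d=1$ the set $W$ has a bounded number of points, so $O(L)$ queries suffice and the convergence is linear.

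## 4 Functions with a movable valley

We now perturb a function that has a straight valley of slope $s$. The perturbation is chosen while the queries arrive, and it keeps the bottom of the valley away from all of them.

**Proposition 3.** *For $d\ge2$ there is $\kappa_0\in(0,1/20]$ with the following property. For each $0<\kappa\le\kappa_0$ there are an integer $N\geq1$ and a number $r\le1$ with*
$$N\ge c\,\kappa^{1-d}/\log^3(1/\kappa),\qquad r\ge\exp\big(-C\log^2(1/\kappa)\big),$$
*for which the following holds. Let $1/2\le M\le1$. Suppose either that $\|e\|=1$ and $\kappa\le s\le1/10$, or that $e=0$ and $s=0$. Put*
$$b(x)=\min_{\tau\ge0}\big(M\|x-\tau e\|-s\tau\big).\tag{4}$$
*Then there is a rule assigning to each sequence $x_1,\dots,x_t$, $0\le t\le N$, an $M$-Lipschitz function $g_t$ such that:*

*(a) $b-1\le g_t\le b$;*

*(b) $g_t=g_{t-1}$ on $B_r(x_i)$ for $i<t$;*

*(c) $|\nabla g_t|\ge s$ everywhere, and $|\nabla g_t|\ge s':=\sqrt{s^2+8\kappa^2}$ on $B_r(x_i)$ for $i\le t$.*

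*Proof.* Since $b$ is positively homogeneous, it is enough to obtain (a) with $C/\kappa$ in place of $1$ and then rescale. Put $\Lambda=1/(20\kappa)$. We may assume that $\Lambda$ is as large as needed. Random choices below serve only to prove that suitable choices exist.

*Step 1. Cones.* If $e\ne0$, put $\vartheta=\kappa/s\le1$, and let $T$ be the linear map that multiplies $e$ by $1/\vartheta$ and fixes $e^\perp$. If $e=0$, let $T$ be the identity. Write $y_i=T^{-1}x_i$.

To a pair $(y,u)$, consisting of a *position* $y\in\mathbb R^d$ and a *height* $u\in\mathbb R$, attach the cone
$$k_{y,u}(x)=8\kappa u-s\langle e,Ty\rangle+M\|x-Ty\|.$$
We shall build sets of pairs $\Gamma_0\subset\Gamma_1\subset\cdots$ and put
$$g_t=\inf_{(y,u)\in\Gamma_t}k_{y,u},\qquad H_t(y)=\frac{g_t(Ty)+s\langle e,Ty\rangle}{8\kappa}.$$
The functions $H_t$ are nonincreasing in $t$, and $H_t(y)\le u$ for $(y,u)\in\Gamma_t$. Since $M-s\ge2/5$ and $T$ does not decrease norms,
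$$k_{y,u}(Ty')-g_t(Ty')\ge8\kappa\big(u-H_t(y')+\Lambda\|y-y'\|\big).\tag{5}$$

*Step 2. Routes.* Let $R>0$ and $\|q-p-8Re\|\le R$. A *route of size $R$* from $p$ to $q$ consists of two *legs* $[p,m]$ and $[m,q]$, where $m\in B_R(p+4Re)$. Its length is at most $11R$. To *lay the route from height $u$* means to add all its points as pairs, each with height $u$ minus the length travelled.

Along a route, the vertex value $k_{y,u}(Ty)$ decreases by at least $s'$ per unit length of the image under $T$. For $e=0$ the rate is $8\kappa$. For $e\ne0$, a unit direction $v$ of a leg makes an angle of at most $\pi/6$ with $e$. With $v_1=\langle v,e\rangle$, the rate is therefore at least
$$\frac{sv_1/\vartheta+8\kappa}{(v_1/\vartheta)\sqrt{1+\vartheta^2}}\ge\frac{s(1+8\vartheta^2)}{\sqrt{1+\vartheta^2}}\ge s'.$$

If $m$ is uniformly distributed, its direction as seen from $p$ or from $q$ has a density bounded by a constant. So the leg $E$ with endpoint $w\in\{p,q\}$ satisfies
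$$\Pr\{\operatorname{dist}(y,E)\le a\}\le C_0\big(a/\|y-w\|\big)^{d-1}\tag{6}$$
for all $y\ne w$ and $a>0$. Here $C_0\ge1$ depends only on $d$. Put $c_0=1/(4C_0)$.

*Step 3. The schedule.* Let $N=2^J-1$ be the largest number of this form not exceeding $c_1\Lambda^{d-1}/\log^3\Lambda$. The small constant $c_1$ will be fixed in Step 6. For $1\le t\le N$, let $2^{j(t)}$ be the largest power of 2 dividing $t$, and put $t^-=t-2^{j(t)}$. Put $j(0)=J$. The *chain* of $t$ is the sequence $t,t^-,(t^-)^-,\dots,0$. Define
$$R_t=\Lambda^{(d+1)(j(t)-J)},\qquad \alpha_t=3000R_t/\Lambda,\qquad r=R_1/(5\Lambda^2).$$
Thus $R_0=1$ and $5\Lambda r\le\alpha_t\le R_t$. Since $J\le C\log\Lambda$, the numbers $N$ and $r$ have the required sizes.

Write $D(t',t)=\sum_{t'<i\le t}R_i$. We have $j(i)<j(t)$ for $t^-<i<t$. If $t'$ is in the chain of $t$, we also have $j(i)<j(t')$ for $t'<i\le t$. As $N\le\Lambda^{d-1}$, this gives
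$$D(t^-,t)\le2R_t,\qquad D(t',t)\le\Lambda^{-2}R_{t'}\quad\text{for $t'$ in the chain of $t$}.\tag{7}$$

The bottom of the valley at time $t$ will be $\Sigma_t=z_t+\mathbb R_+e$, at height $a_t=-11D(0,t)$. Here $z_0=0$ and $z_t\in B_{R_t}(z_{t-1}+8R_te)$. With $\rho_t=\operatorname{dist}(\cdot,\Sigma_t)$ we have, for $t'\le t$,
$$|\rho_t-\rho_{t'}|\le9D(t',t),\qquad a_{t'}-a_t=11D(t',t).\tag{8}$$

To choose $z_t$, measure the closeness of a set $E$ to the queries by
$$P_t(E)=\sum_{i\le t}\min\Big\{1,\Big(\frac{\alpha_t}{\operatorname{dist}(y_i,E)}\Big)^{d-1}\Big\}.$$
Comparing the sums term by term gives
$$P_t(\{y\})\le2^{d-1}P_t(E)\quad\text{if }\operatorname{dist}(y,E)\le\alpha_t.\tag{9}$$
If a random set $E$ satisfies $\Pr\{\operatorname{dist}(y_i,E)\le a\}\le C(a/l_i)^{d-1}$ for all $a>0$ and $i\le t$, then
$$\mathbb E\,P_t(E)\le N\Lambda^{1-d}+C\log\Lambda\sum_{i\le t}(\alpha_t/l_i)^{d-1}.\tag{10}$$
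Indeed, the $i$-th term exceeds $v\in(0,1)$ with probability at most $C(\alpha_t/l_i)^{d-1}/v$. Integrate this bound over $[\Lambda^{1-d},1]$, and use the bound $1$ on the remaining interval.

For uniformly distributed $z_t$, the set $\Sigma_t$ satisfies this hypothesis with $l_i=R_t$. So, once $x_t$ is known, we can choose $z_t$ with
$$P_t(\Sigma_t)\le\beta:=Cc_1/\log^2\Lambda.\tag{11}$$
Call $y$ *$t$-good* if $P_t(\{y\})\le c_0$, and *$t$-bad* otherwise. We may assume $2^{d-1}\beta\le c_0$. Then every $y$ with $\rho_t(y)\le\alpha_t$ is $t$-good, and
$$\rho_t(y_i)>\alpha_t\qquad(i\le t).\tag{12}$$

*Step 4. The pairs added at time $t$.* We add:

1. all pairs $(y,a_t)$ with $y\in\Sigma_t$;
2. for each $t$-good $y$ with $0<\rho_t(y)\le R_t$, a route of size $\rho_t(y)$ from $y$ to $\bar y+8\rho_t(y)e$, laid from height $a_t+11\rho_t(y)$, where $\bar y$ is the nearest point of $\Sigma_t$;
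3. if $t\ge1$, for each $p\in\Sigma_{t-1}$, a route of size $R_t$ from $p$ to $p+z_t-z_{t-1}$, laid from height $a_{t-1}$.

All these routes end on $\Sigma_t$. Every new pair $(y,u)$ has $u\ge a_t$ and $\rho_t(y)\le11R_t$. Moreover,
$$H_t(y)\le a_t+11\rho_t(y)\quad\text{if $y$ is $t$-good and }\rho_t(y)\le R_t.\tag{13}$$

Assertions (a) and (c) hold however the routes are chosen. The pairs on $\Sigma_0$ give $g_t\le b$. All pairs have $u\ge-1$ and $\rho_0(y)\le12$, and $\|T\|\le1/\kappa$. Hence $g_t\ge b-C/\kappa$.

For (c), fix $x$ and $\omega>0$, and take $(y,u)\in\Gamma_t$ with $k_{y,u}(x)\le g_t(x)+\omega$. Travel straight from $x$ to $Ty$, and then follow images of routes until $T\Sigma_t$ is reached. Since $M\ge s'$, the value of $g_t$ after length $l$ is at most $g_t(x)+\omega-s'l$. Letting $\omega\to0$ gives
$$\min_{B_l(x)}g_t\le g_t(x)-s'l\qquad\text{for }0<l<\operatorname{dist}(x,T\Sigma_t).$$
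Thus the slope is at least $s'$ off $T\Sigma_t$, and by (12) this covers the balls $B_r(x_i)$. If $e\ne0$, continuing along $T\Sigma_t$ shows that the slope is at least $s$ everywhere.

It remains to choose the routes so that (b) holds. Fix $t\ge1$. Call a new pair *harmless* for $i<t$ if $k_{y,u}(x_i)\ge g_{t-1}(x_i)+2r$. Its cone then lies above $g_{t-1}$ on $B_r(x_i)$.

*Step 5. Pairs away from the queries.* Suppose $\rho_t(y')\le30R_t$. By (7) and (8), $\rho_{t^-}(y')\le48R_t\le\alpha_{t^-}$. Applying (13) at time $t^-$, we get
$$H_{t-1}(y')\le a_t+550R_t\quad\text{if }\rho_t(y')\le30R_t.\tag{14}$$

We claim that a new pair with $\|y-y_i\|\ge\alpha_t$ is harmless for $i$. If $\rho_t(y_i)\le30R_t$, this follows from (5) and (14). Otherwise, take $y'\in[y,y_i]$ with $\rho_t(y')=30R_t$. Then $\|y-y'\|\ge19R_t\ge\alpha_t$, so $k_{y,u}-g_{t-1}\ge2r$ at $Ty'$. This difference is nondecreasing along rays from $Ty$, because $g_{t-1}$ is $M$-Lipschitz. The claim follows.

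By (12), the pairs in item 1 are harmless. By (6), a random route in item 2 comes within $\alpha_t$ of some $y_i$ with probability at most $C_0(c_0+\beta)\le1/2$, so a harmless choice exists. Likewise, the second leg of a random route in item 3 fails to be harmless with probability at most $C_0\beta\le1/4$.

*Step 6. Leaving the old valley.* Let $E$ be the first leg of a random route in item 3, starting at $p\in\Sigma_{t-1}$. By Step 5, only indices $i<t$ with $\rho_t(y_i)\le30R_t$ need attention. For each of them, we claim that one of the following holds:

(A) $H_{t-1}(y_i)\le a_{t-1}+671\rho_{t-1}(y_i)$;

(B) for some $t'\ge1$ in the chain of $t-1$, the point $y_i$ is $t'$-bad and $H_{t-1}(y_i)\le a_{t-1}+551R_{t'}$.

Take the largest $t'$ in the chain of $t-1$ with $\rho_{t'}(y_i)\le R_{t'}$. It exists because $\rho_0(y_i)\le1$. If $y_i$ is $t'$-bad, then $t'\ge1$, and (B) follows from (14) at time $t'$ together with (7) and (8).

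If $y_i$ is $t'$-good, then (13) and (8) give
$$H_{t-1}(y_i)\le a_{t-1}+11\rho_{t-1}(y_i)+110D(t',t-1).$$
This proves (A) if $t'=t-1$. Otherwise, let $t''$ be the next larger member of the chain. By (7), $D(t',t-1)\le3R_{t''}$. By the choice of $t'$ we have $\rho_{t''}(y_i)>R_{t''}$, so $\rho_{t-1}(y_i)\ge R_{t''}/2$. Again (A) follows.

A point $y\in E$ has height $a_{t-1}-\|y-p\|$. By (12), $5\Lambda r\le\rho_{t-1}(y_i)\le\|y_i-p\|$. Therefore, if the pair at $y$ is not harmless for $i$, then (5) implies
$$(\Lambda-1)\|y-y_i\|<H_{t-1}(y_i)-a_{t-1}+2\|y_i-p\|.$$
In view of (A) and (B), one of two events must then occur:

* $\operatorname{dist}(y_i,E)\le C\|y_i-p\|/\Lambda$ for some $i<t$;
* $E$ comes within $\alpha_{t'}$ of a $t'$-bad point, for some $t'\ge1$ in the chain of $t-1$.

By (6), the first event has probability at most $CN\Lambda^{1-d}\le Cc_1$.

In the second event, (9) gives $P_{t'}(E)>2^{1-d}c_0$. On the other hand, (7) and (8) give $\rho_{t'}(p)\le\alpha_{t'}$, so $P_{t'}(\{p\})\le2^{d-1}\beta<1$. Applying (10) with $l_i=\|y_i-p\|$ yields
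$$\mathbb E\,P_{t'}(E)\le N\Lambda^{1-d}+C\beta\log\Lambda\le Cc_1/\log\Lambda.$$
The chain has at most $C\log\Lambda$ members. By Markov's inequality, the second event has probability at most $Cc_1$.

Fix $c_1$ so small that these two probabilities add up to less than $1/2$. Together with Step 5, this gives a harmless route from every $p\in\Sigma_{t-1}$ and proves (b). □

## 5 The lower bound

To iterate Proposition 3, we first replace an arbitrary Lipschitz function by a minimum of short valleys.

Let $\kappa\le\kappa_0$, $\gamma=\kappa^2$, $\lambda>0$ and $1/2\le M\le1$, and let $\varphi$ be $(M-\gamma)$-Lipschitz. Take a lattice $Z$ that comes within $\gamma\lambda/4$ of every point. For $z\in Z$ put
$$\sigma_z=\max_{\|e\|=1}\frac{\varphi(z)-\varphi(z+\lambda e)}\lambda .$$
If $\sigma_z\ge\kappa+\gamma$, let $e_z$ be the lexicographically first maximizer and put $s_z=\min(\sigma_z-\gamma,1/10)$. Otherwise put $e_z=0$ and $s_z=0$. These data depend only on $\varphi$ restricted to $B_\lambda(z)$. By Proposition 1 (c), for any $\sigma\ge0$,
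$$s_z^2\ge\min(\sigma^2,1/100)-2\kappa^2\quad\text{if }|\nabla\varphi|\ge\sigma\text{ on }B_\lambda(z).\tag{15}$$

Define
$$b_z(x)=\varphi(z)+\min_{\tau\ge0}\big(M\|x-z-\tau e_z\|-s_z\tau\big).$$
If $e_z\ne0$, the minimizing value $\tau_z(x)$ is unique and continuous in $x$. If $e_z=0$, put $\tau_z=0$.

**Proposition 4.** *Let $g_z$, $z\in Z$, be $M$-Lipschitz functions with $b_z-\gamma\lambda/4\le g_z\le b_z$. Then*
$$\tilde\varphi(x)=\min\{g_z(x):z\in Z,\ \tau_z(x)\le\lambda\}\tag{16}$$
*is well defined and $M$-Lipschitz, and $|\tilde\varphi-\varphi|\le3\lambda$. Every $z$ attaining the minimum satisfies*
$$\|z-x\|\le3\lambda/\gamma,\qquad|\nabla\tilde\varphi|(x)\ge|\nabla g_z|(x).$$

*Proof.* Define $\hat b_z$ in the same way as $b_z$, but with $\tau$ restricted to $[0,\lambda]$. Put $\hat b=\inf_z\hat b_z$. Then
$$\hat b_z(x)\ge\varphi(x)+\gamma\|x-z\|-2\lambda,\qquad\hat b(x)\le\varphi(x)+\gamma\lambda/2,\tag{17}$$
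where the second inequality uses a lattice point nearest to $x$. In particular, the infimum is attained and $\hat b$ is $M$-Lipschitz.

If $\tau_z(x)\le\lambda$, then $\hat b_z(x)=b_z(x)$. If $\tau_z(x)\ge\lambda$, convexity shows that the minimum defining $\hat b_z(x)$ is attained at $\tau=\lambda$. In that case put $w=z+\lambda e_z$. Since $\varphi(w)\le\varphi(z)-(s_z+\gamma)\lambda$, we get
$$\hat b(x)\le\varphi(w)+\gamma\lambda/2+M\|x-w\|\le\hat b_z(x)-\gamma\lambda/2.\tag{18}$$

So an index attaining $\hat b(x)$ is allowed in (16). By (17) the minimum in (16) is locally finite, and
$$\hat b-\gamma\lambda/4\le\tilde\varphi\le\hat b.$$
An index $z$ attaining it has $\hat b_z(x)\le\hat b(x)+\gamma\lambda/4$. Now (17) gives the bounds on $\|z-x\|$ and $|\tilde\varphi-\varphi|$, and (18) gives $\tau_z(x)<\lambda$. Hence, near $x$, the function $\tilde\varphi$ is the minimum of the finitely many $g_z$ that attain (16) at $x$. The Lipschitz and slope estimates follow. □

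The following simple bound covers the case where there are too few scales to iterate.

**Proposition 5.** *For small $\varepsilon$ and $0<\delta\le1$, $Q_d^{\rm loc}(\varepsilon,\delta)\ge c\,\varepsilon^{1-d}$.*

*Proof.* Fix a unit vector $v$, and answer each query $x_i$ with the germ of $\langle\cdot-x_i,v\rangle/2$. Discard repetitions and add the origin to the list of queries. Let $x^\circ$ be the output.

Suppose there are at most $c\varepsilon^{1-d}$ points. By comparing areas on the sphere, we can choose unit vectors $v_i$ with $\langle v_i,v\rangle\le0$, each making an angle greater than $\arcsin2\varepsilon$ with every $x_j-x_i$, $j\ne i$.

For small $\omega>0$ put $p_i=x_i-\omega v$. Let $\varphi(x)$ be the minimum of $h+\|x-y\|$ over the following pairs $(y,h)$:

* points $y$ of the sector $\{y\in B_{2\omega}(p_i):2\langle y-p_i,v\rangle\ge\|y-p_i\|\}$, with $h=\langle y-x_i,v\rangle/2$;
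* for each $x_i\in B_\delta(x^\circ)$, points $y=p_i+\tau v_i$ with $0\le\tau\le3\delta$, with $h=-\omega/2-2\varepsilon\tau$.

If $\omega$ is small, then at $x_i$ all cones except those from its own sector have a positive lower bound. So $\varphi$ has the announced germs, and $\varphi\in\mathcal F_d$.

At a point of $B_\delta(x^\circ)$ one can descend towards the minimizing $y$, towards the apex of a sector, or along a segment. The respective rates are at least $1$, $1/4$ and $2\varepsilon$. The far ends of the segments, and the apexes without a segment, lie outside this ball. By Proposition 1 (a), the output is wrong. □

*Proof of Theorem 1 (b).* Take $\varepsilon_0\le\kappa_0$. Put $\ell=\log(L/\varepsilon)$ and $K=\lfloor c_2L/\ell^2\rfloor$, where $c_2>0$ is a small constant depending on $d$. If $K=0$, the claim follows from Proposition 5. Otherwise put
$$\kappa=\varepsilon/\sqrt K,\qquad\gamma=\kappa^2,$$
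and take $N$ and $r$ from Proposition 3. Starting from $r_0=1$, define for $1\le k\le K$
$$M_k=\tfrac12+k\gamma,\qquad\lambda_k=\frac{\gamma r_{k-1}}{100},\qquad\omega_k=\frac{\gamma\lambda_k}4,\qquad r_k=r\omega_k.$$
Since $\log(1/\kappa)\le\ell$, we have $\log(2/r_K)\le CK\ell^2\le Cc_2L$. Also, $K\ge1$ implies $\log(1/\varepsilon)\le c_2L$. So, if $c_2$ is small enough,
$$r_K/2\ge\delta.\tag{19}$$

*The function.* Put $\varphi_0=0$. Obtain $\varphi_k$ from $\varphi_{k-1}$ by (16), with parameters $M_k$, $\lambda_k$ and a fixed lattice $Z_k$. Each $z\in Z_k$ has its own copy of the rule of Proposition 3, with data $M_k,e_z,s_z$. If $g$ is the last function produced by that copy, we use
$$g_z(x)=\varphi_{k-1}(z)+\omega_k\,g\big((x-z)/\omega_k\big).$$
To *submit* $x$ to $z$ means to give $(x-z)/\omega_k$ to this copy. This fixes $g_z$ on $B_{r_k}(x)$. After $N$ submissions the copy ignores further ones, so $g_z$ is then fixed everywhere.

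The final function is $\varphi=\varphi_K$. It belongs to $\mathcal F_d$, because $M_K=\frac12+\varepsilon^2\le1$ and $|\varphi|\le3\sum_k\lambda_k\le\frac12$.

*The answers.* Given a query $x$, we fix $\varphi_k$ on $B_{r_k/2}(x)$ for $k=1,\dots,K$ in turn. Consider the points $z\in Z_k$ with
$$\|z-x\|\le4\lambda_k/\gamma=r_{k-1}/25.\tag{20}$$
Their data are already fixed, since $B_{\lambda_k}(z)\subset B_{r_{k-1}/2}(x)$. Submit $x$ to each such $z$, unless a point within $r_k/2$ of $x$ was submitted to it earlier. In either case $g_z$ is now fixed on $B_{r_k/2}(x)$. By Proposition 4, no other lattice point affects $\varphi_k$ on this ball.

We can therefore answer with the germ of the final function. When the algorithm stops, process its output $x^\circ$ as one more query.

*Counting the queries.* Call level $k$ *exhausted* if some $z\in Z_k$ satisfying (20) for $x=x^\circ$ has received more than $N$ submissions. These points are more than $r_k/2$ apart from each other. So at least $N$ of them lie in the annulus
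$$\{x:\ r_k/4<\|x-x^\circ\|<r_{k-1}/4\}.$$
The annuli are disjoint and do not contain $x^\circ$. Hence an algorithm making at most $KN/2$ queries exhausts at most $K/2$ levels. We show that such an algorithm fails.

*The slope at the output.* Let $\sigma_k$ be the infimum of $|\nabla\varphi_k|$ on $B_{r_k/2}(x^\circ)$. Put $\chi_k=0$ if level $k$ is exhausted, and $\chi_k=1$ otherwise. By (15), Proposition 3 (c) and Proposition 4,
$$\sigma_k^2\ge\min(\sigma_{k-1}^2,1/100)-2\kappa^2+8\kappa^2\chi_k.$$
Since $4K\kappa^2=4\varepsilon^2\le1/100$, induction gives
$$\sigma_k^2\ge8\kappa^2\min(\chi_1+\dots+\chi_k,\,K/2)-2k\kappa^2.$$
Thus $\sigma_K^2\ge2\varepsilon^2$. By (19) and Proposition 1 (a), $x^\circ$ is not $(\varepsilon,\delta)$-stationary. Consequently
$$Q_d^{\rm loc}(\varepsilon,\delta)>\frac{KN}2\ge c\,\frac{\varepsilon^{1-d}K^{(d+1)/2}}{\ell^3}\ge c\,\frac{\varepsilon^{1-d}L^{(d+1)/2}}{\ell^{d+4}}.\qquad\square$$

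## References

1. J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.
2. S. Bubeck and D. Mikulincer, *How to trap a gradient flow*, Proc. Conference on Learning Theory, 2020.
3. D. Davis and D. Drusvyatskiy, *Stochastic model-based minimization of weakly convex functions*, SIAM J. Optim. **29** (2019), 207–239.
4. E. De Giorgi, A. Marino, and M. Tosques, *Problemi di evoluzione in spazi metrici e curve di massima pendenza*, Atti Accad. Naz. Lincei, Cl. Sci. Fis. Mat. Natur. **68** (1980), 180–187.
5. Y. Ding and Y. Yuan, *Exponential deterministic query complexity of Goldstein stationarity*, arXiv:2609.38082.
6. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.
7. M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolinae **30** (1989), 51–56.
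8. A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, Proc. Conference on Learning Theory, 2023.
9. G. Kornowski, *The complexity of finding stationary points in nonsmooth nonconvex optimization*, arXiv:2609.17780.
10. G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, J. Mach. Learn. Res. **23** (2022), no. 314, 1–44.
11. A. Y. Kruger, *Weak stationarity: eliminating the gap between necessary and sufficient conditions*, Optimization **53** (2004), 147–164.
12. D. C. Llewellyn, C. Tovey, and M. Trick, *Local optimization on graphs*, Discrete Appl. Math. **23** (1989), 157–178.
13. J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. **60** (1954), 383–396.
14. L. Tian and A. M.-C. So, *No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians*, Math. Program. **208** (2024), 51–74.
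15. S. A. Vavasis, *Black-box complexity of local minimization*, SIAM J. Optim. **3** (1993), 60–80.
16. *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization*, arXiv:2612.42959.
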